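# The displacement of optimal solutions in robust conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a smooth convex conic problem which is well-posed, in the sense that it has a Slater point and an isolated calm KKT system. A data perturbation of size $\delta$ then moves the optimal solution by $O(\delta)$. We ask whether robustification against all such perturbations also moves it by only $O(\delta)$, and we show that the answer depends on the cone. For second-order, semidefinite and all other symmetric cones, the displacement is $O(\delta^{2/3})$ for every shape of the uncertainty set, and the costs of robustification equal an explicit first-order term up to $O(\delta^{4/3})$. Both exponents are attained for every non-polyhedral symmetric cone. For an arbitrary proper cone, the exponents above $1/2$ which hold uniformly over projection problems are characterized by a splitting property of the dual cone. The exponent $1$ singles out the polyhedral cones, and no other semialgebraic cone does better than $2/3$. For symmetric cones we also determine exactly when a given problem has the linear rate. Ellipsoidal uncertainty which is full-dimensional in each cone block guarantees this rate for second-order cone constraints, but not for semidefinite ones.

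## 1 Introduction

The robust counterpart of Ben-Tal and Nemirovski [1] and El Ghaoui, Oustry and Lebret [7] replaces a family of problem instances by one problem whose solution is feasible for all of them. Werner [18] showed that, for convex conic problems with a Slater point, this raises the optimal value by at most a multiple of the size $\delta$ of the uncertainty set. Robust solutions also accumulate only at nominal solutions as $\delta\to0$, see [17]. At the end of [18] it is left open whether stronger regularity assumptions give a rate for the solutions or a faster decline of the costs.

Such assumptions suggest a more specific question. They guarantee that the solution of every single instance lies within $O(\delta)$ of the nominal solution. *Is the robust solution as close to the nominal one as the solutions of the instances it protects against? If not, which property of the cone decides how far away it can be?* This is the analogue for solutions of the gap between the robust counterpart and its instances, which [18] studies for optimal values.

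The available results do not settle this. General perturbation theory gives the bound $O(\delta^{1/2})$ under quadratic growth, and Lipschitz bounds under further conditions which include the solvability of a linearized problem, see Bonnans and Shapiro [3], Chapter 4. Pang [12] introduced such a first-order, or tangential, problem for shrinking uncertainty sets. Chan and Mar [5] proved Lipschitz dependence on the uncertainty set for optimal values and $\varepsilon$-optimal sets of robust linear programs. The Hölder estimate in [7] concerns changes of the data at a fixed level of uncertainty.

The exponent $2/3$ is known from one particular semidefinite program, [3], Example 4.54, which serves as a counterexample to calmness, see also [6]. We will see that robustification turns a strongly regular problem into essentially that example. Our main result is that nothing worse can happen for a well-posed problem over a symmetric cone. In detail, for smooth convex problems which are well-posed as in Definition 2.1, we prove the following.

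- For symmetric cones, robust solutions lie within $O(\delta^{2/3})$ of the nominal solution, and the costs have an explicit expansion with remainder $O(\delta^{4/3})$ (Theorem 3.2). Both exponents are sharp for each non-polyhedral symmetric cone (Theorem 3.4). This also answers the two questions from [18] for this class of problems.
- For general cones, a Hölder splitting property of order $\alpha$ gives the exponent $1/(2-\alpha)$. For $\alpha>0$ it is also necessary if the bound is to hold uniformly over projection problems (Theorem 3.3). A uniform linear rate holds exactly for polyhedral cones. For every other semialgebraic cone some fixed problem rules out $o(\delta^{2/3})$. The $p$-norm cones realize every exponent in $(1/2,2/3]$.
- For symmetric cones and a fixed shape of uncertainty, the rate is linear if and only if the tangential problem attains its infimum (Theorem 4.1). This holds under strict complementarity. It also holds for second-order cones under ellipsoidal uncertainty which is full-dimensional in each block. The corresponding statement for $3\times3$ semidefinite constraints is false.

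Section 2 contains the setup and the geometry of the cone. Section 3 proves the upper bounds and their sharpness. Section 4 treats linear rates.

## 2 The local robust counterpart and its margins

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $d_H$ for the Hausdorff distance, and $|V|:=\max_{v\in V}\|v\|$ for a compact set $V$. The letters $C$ and $\varepsilon$ denote positive constants which may change from line to line. They do not depend on $\delta$, and they depend on the shape of the uncertainty set only where a shape has been fixed.

### 2.1 Setup and general assumptions

Following [18], we consider the instances

$$\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad g(x,u)\in-K, \tag{$P_u$}$$

with nominal parameter $u=0$. The following assumptions are in force throughout.

- $X\subset\mathbb R^n$ and $\bar U\subset\mathbb R^d$ are compact and convex, and $0\in\bar U$.
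- $K\subset\mathbb R^m$ is a proper cone, i.e. closed, convex, pointed and with non-empty interior. Its dual is $K^*$.
- $f$ and $g$ have Lipschitz continuous derivatives near $X\times\bar U$. In $x$, the function $f$ is convex and $g$ is $K$-convex.
- There is a Slater point $x_S\in X$ with $-g(x_S,0)\in\operatorname{int}K$.

An *uncertainty set* is a compact convex set $U$ with $0\in U\subset\bar U$, and $\delta:=|U|$. Its robust counterpart is

$$\min_{x\in X}\ \max_{v\in U}f(x,v)\quad\text{s.t.}\quad g(x,v)\in-K\quad\forall v\in U. \tag{$RC_U$}$$

The optimal values are $f^*(u)$ and $F^*(U)$, and the costs of robustification are $c(U):=F^*(U)-f^*(0)$.

Tilting the nominal objective by $a$ and shifting the constraint by $b$ leads to the optimality system

$$a\in\nabla_xf(x,0)+D_xg(x,0)^\top\lambda+N_X(x),\qquad K^*\ni\lambda\ \perp\ -g(x,0)-b\in K, \tag{$KKT_{a,b}$}$$

where $N_X$ is the normal cone.

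**Definition 2.1.** The problem $(P_0)$ is *well-posed* if $(KKT_{0,0})$ has a solution $(\bar x,\bar\lambda)$ such that, for all small $(a,b)$, all solutions of $(KKT_{a,b})$ in a fixed neighborhood of $(\bar x,\bar\lambda)$ satisfy

$$\|x-\bar x\|+\|\lambda-\bar\lambda\|\le C(\|a\|+\|b\|). \tag{2.1}$$

This is isolated calmness of the KKT system. For second-order and semidefinite constraints with $C^2$ data and $\bar x\in\operatorname{int}X$, it is equivalent to the strict Robinson constraint qualification together with the second-order sufficient condition [6]. In particular it follows from nondegeneracy, the conic form of LICQ, together with the strong second-order sufficient condition [2, 15].

**Remark 2.1.** The restriction to a neighborhood can be dropped. The solutions of $(KKT_{0,0})$ form a convex set of saddle points, which is a singleton by (2.1). As $(a,b)\to0$, the solutions of $(KKT_{a,b})$ stay bounded by compactness and the Slater condition, and hence converge to this point.

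A solution of $(P_v)$, with its multiplier, solves $(KKT_{a,b})$ for some $(a,b)=O(\|v\|)$. So for a well-posed problem, all instances with $v\in U$ have their solutions within $O(\delta)$ of $\bar x$.

### 2.2 Robust multipliers

We need the usual optimality conditions of semi-infinite programming in the following form.

**Lemma 2.1.** *For small $\delta$, problem $(RC_U)$ is solvable. For each solution $x$ there are finitely many $v_i,w_j\in U$, $\lambda_i\in K^*$ and $\pi_j\ge0$ with $\sum_j\pi_j=1$ such that $x$ minimizes*

$$\mathcal L:=\sum_j\pi_jf(\cdot,w_j)+\sum_i\langle\lambda_i,g(\cdot,v_i)\rangle$$

*on $X$, and*

$$\mathcal L(x)=F^*(U),\qquad\langle\lambda_i,g(x,v_i)\rangle=0\ \text{ for all } i,\qquad\sum_i\|\lambda_i\|\le C.$$

*Proof.* For small $\delta$ we have $\langle\nu,g(x_S,v)\rangle\le-\varepsilon$ for all $v\in U$ and all unit vectors $\nu\in K^*$. So $(RC_U)$ is feasible, and solvable by compactness.

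The maximum of the convex functions $f(\cdot,w)-F^*(U)$ and $\langle\nu,g(\cdot,v)\rangle$, over $v,w\in U$ and these $\nu$, is nonnegative on $X$ and vanishes at $x$. By Danskin's formula and the minimax theorem, a finite convex combination of the active gradients lies in $-N_X(x)$. The same combination of the functions is therefore minimized on $X$ at $x$, with value $0$.

Evaluation at $x_S$ shows that the objective functions carry positive total weight. We normalize this weight to $1$. Then $\mathcal L(x)\le\mathcal L(x_S)$ gives $\varepsilon\sum_i\|\lambda_i\|\le\max f-\min f$. □

### 2.3 Safety margins and splittings

Fix $e\in K$ with $e+\mathbb B\subset K$. Then $\|\lambda\|\le\langle e,\lambda\rangle$ on $K^*$, and $\Lambda:=\{\lambda\in K^*\mid\langle e,\lambda\rangle=1\}$ is a compact base of $K^*$. A *splitting* of $\lambda\in K^*$ is a finite decomposition $\lambda=\sum_i\lambda_i$ with $\lambda_i\in K^*$. Every splitting satisfies

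$$\sum_i\|\lambda_i\|\le\|e\|\,\|\lambda\|. \tag{2.2}$$

For a non-empty compact set $V\subset\mathbb R^m$ and $\lambda\in K^*$, let

$$Z(V):=\{z\mid z-v\in K\ \ \forall v\in V\},\qquad\varphi_V(\lambda):=\inf_{z\in Z(V)}\langle\lambda,z\rangle .$$

Thus $Z(V)$ consists of the safety margins which absorb all disturbances in $V$, and $\varphi_V(\lambda)$ is their lowest price. The infimum need not be attained. Clearly $\varphi$ is positively homogeneous in $\lambda$ and in $V$. Since $Z(V)+d_H(V,V')e\subset Z(V')$, we also have

$$|\varphi_V(\lambda)-\varphi_{V'}(\lambda)|\le\|e\|\,\|\lambda\|\,d_H(V,V'). \tag{2.3}$$

**Lemma 2.2.** *The value $\varphi_V(\lambda)$ is the maximum of $\sum_i\langle\lambda_i,v_i\rangle$ over all splittings of $\lambda$ and all $v_i\in V$.*

*Proof.* Let $\Gamma$ be the convex cone generated by $(0,-1)$ and the points $(\nu,\langle\nu,v\rangle)$ with $\nu\in\Lambda$, $v\in V$. The generators form a compact set whose convex hull does not contain $0$, so $\Gamma$ is closed. Hence the maximum in the statement is attained, and as a function of $\lambda$ it has hypograph $\Gamma$.

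This function is closed, concave and positively homogeneous, so it is the infimum of its linear majorants. A vector $z$ defines a majorant if and only if $\langle\nu,z-v\rangle\ge0$ for all $\nu\in\Lambda$ and $v\in V$, which means $z\in Z(V)$. □

### 2.4 The splitting property

Lemma 2.1 splits the multiplier among several scenarios. The rate of convergence will depend on how well a splitting can follow a change of the total.

**Definition 2.2.** Let $\alpha\in[0,1]$. The cone $K$ has property $(S_\alpha)$ if there is a constant $C$ with the following property. For all $\lambda,\mu\in K^*\cap\mathbb B$, all $k$, and every splitting $\lambda=\sum_{i=1}^k\lambda_i$, there is a splitting $\mu=\sum_{i=1}^k\mu_i$ with

$$\sum_i\|\lambda_i-\mu_i\|\le C\|\lambda-\mu\|^\alpha .$$

By homogeneity, $\mathbb B$ may be replaced by any other ball around $0$. By (2.2), every cone has $(S_0)$. The property passes to smaller $\alpha$, and it is preserved by linear isomorphisms and finite products.

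Definition 2.2 is a quantitative form of the stability of convex sets studied by Papadopoulou [13]. By Lemma 2.2, $\varphi_V$ is a concave roof of the kind surveyed by Uhlmann [16].

**Lemma 2.3.** *Property $(S_\alpha)$ holds if and only if there is a constant $C$ such that*

$$\varphi_V(\lambda)-\varphi_V(\mu)\le C\,|V|\,\|\lambda-\mu\|^\alpha \tag{2.4}$$

*for all $V$ and all $\lambda,\mu\in K^*\cap\mathbb B$. It suffices to have (2.4) for polytopes $V$ containing $0$.*

*Proof.* Applying $(S_\alpha)$ to an optimal splitting in Lemma 2.2 gives (2.4).

Conversely, fix a splitting of $\lambda$ into $k$ parts, and let $\Sigma$ be the compact convex set of splittings of $\mu$ into $k$ parts. By the minimax theorem there are $v_1,\dots,v_k\in\mathbb B$ with

$$\min_\Sigma\sum_i\|\lambda_i-\mu_i\|=\sum_i\langle\lambda_i,v_i\rangle-\max_\Sigma\sum_i\langle\mu_i,v_i\rangle .$$

For $V=\operatorname{conv}\{v_1,\dots,v_k\}$ we have $Z(V)=Z(\{v_1,\dots,v_k\})$. So by Lemma 2.2 the right-hand side is at most $\varphi_V(\lambda)-\varphi_V(\mu)$. Replacing $V$ by $V-v_1$ changes this difference by at most $\|\lambda-\mu\|$, and (2.4) applies. □

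A *symmetric cone* is, up to a linear isomorphism, the cone of squares of a Euclidean Jordan algebra. Examples are all finite products of half-lines, second-order cones and semidefinite cones. We use the trace inner product, so that $K^*=K$, and denote the unit by $\mathbf 1$. The operator $L(y)w:=y\circ w$ is self-adjoint, and $Q(y):=2L(y)^2-L(y^2)$. For symmetric matrices, $Q(y)w=ywy$. We need four standard facts, see [8].

- **(J1)** $Q(y)K\subset K$ and $Q(y)\mathbf 1=y^2$. If $y$ is invertible, then $Q(y)^{-1}=Q(y^{-1})$.
- **(J2)** Each $y$ has a decomposition $y=\sum_j\sigma_jc_j$ with orthonormal $c_j\in K$ and $y\circ c_j=\sigma_jc_j$. Each element of $K$ has a square root in $K$.
- **(J3)** If $y,w\in K$ are orthogonal, then $y\circ w=0$.
- **(J4)** For $y\in K$, the orthogonal projection $\Pi_y$ onto $\ker L(y)$ maps $K$ into $K$. Indeed, by the Peirce decomposition, $\Pi_y=Q(\sum_{\sigma_j=0}c_j)$. Since $y=L(y)\mathbf 1$, we have $\Pi_yy=0$.

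Finally, let $K_p:=\{(t,y)\in\mathbb R\times\mathbb R^{m-1}\mid\|y\|_p\le t\}$, where $1<p<\infty$ and $m\ge3$.

**Proposition 2.1.**

*(i) $K$ has $(S_1)$ if and only if it is polyhedral.*

*(ii) Every symmetric cone has $(S_{1/2})$.*

*(iii) $K_p$ has $(S_\alpha)$ with $\alpha=\min\{1/2,\,1-1/p\}$.*

For matrices, the argument for (ii) is familiar from quantum information, see Nielsen [11]. It rests on an inequality of Powers and Størmer [14].

*Proof.* (i) Let $K^*=R\,\mathbb R^N_+$ for a matrix $R$. Write $\lambda_i=R\beta_i$ with $\beta_i\ge0$, and put $\beta=\sum_i\beta_i$. Hoffman's error bound [10] gives $\beta'\ge0$ with $R\beta'=\mu$ and $\|\beta'-\beta\|_1\le C\|\lambda-\mu\|$. Split each coordinate of $\beta'$ in the same proportions as that of $\beta$, and arbitrarily if the latter is zero. Then $\sum_i\|\beta_i'-\beta_i\|_1=\|\beta'-\beta\|_1$, and we take $\mu_i=R\beta_i'$.

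Conversely, assume $(S_1)$. Let $\mu$ be an extreme point of $\Lambda$, and let $\lambda=\sum_it_iy_i$ be a convex combination of points $y_i\in\Lambda$. Every splitting of $\mu$ has the form $\mu_i=\tau_i\mu$, and $|t_i-\tau_i|\le\|e\|\,\|t_iy_i-\mu_i\|$. Therefore

$$\sum_it_i\|y_i-\mu\|\le C\|\lambda-\mu\|.$$

For two points $y',y''\in\Lambda\setminus\{\mu\}$, with weights inversely proportional to their distances from $\mu$, this reads

$$\left\|\frac{y'-\mu}{\|y'-\mu\|}+\frac{y''-\mu}{\|y''-\mu\|}\right\|\ge\frac2C .$$

If $\Lambda$ had infinitely many extreme points, we could choose distinct ones $y_k\to y$ with $y_k\ne y$ and with $(y_k-y)/\|y_k-y\|$ convergent. Take $\mu=y_k$, $y'=y$ and $y''=y_j$. Letting first $k$ and then $j$ tend to infinity sends the left-hand side to $0$, a contradiction.

(ii) We may assume $\lambda\in\operatorname{int}K$. Otherwise add a small multiple of $\mathbf 1$ to $\lambda_1$ and pass to the limit. Put $y=\lambda^{1/2}$ and $w=\mu^{1/2}$. By (J1), the elements $\eta_i=Q(y^{-1})\lambda_i$ split $\mathbf 1$, and the elements $\mu_i=Q(w)\eta_i$ split $\mu$. By (2.2),

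$$\sum_i\|\lambda_i-\mu_i\|\le\|Q(y)-Q(w)\|\sum_i\|\eta_i\|\le C\|y-w\|.$$

Write $y-w=\sum_j\sigma_jc_j$ as in (J2). Since $\lambda-\mu=(y-w)\circ(y+w)$, we have $\langle\lambda-\mu,c_j\rangle=\sigma_j\langle y+w,c_j\rangle$. Moreover, $\langle y+w,c_j\rangle\ge|\langle y-w,c_j\rangle|=|\sigma_j|$. Thus $\sigma_j^2\le\|\lambda-\mu\|$ for each $j$, and $\|y-w\|\le C\|\lambda-\mu\|^{1/2}$.

(iii) Here $K^*=K_q$ with $1/p+1/q=1$. The unit ball $D$ of the $q$-norm has a modulus of convexity of power type $\max\{2,q\}=1/\alpha$, see [9]. So if $\bar y\in\partial D$ and $\ell$ is a linear functional with $\ell(\bar y)=1=\max_D\ell$, then

$$\|y-\bar y\|\le C(1-\ell(y))^\alpha\qquad\text{for all }y\in D.$$

First let $\lambda=(1,y)$ and $\mu=(1,y')$ with $y\ne y'$, and write $\lambda_i=t_i(1,y_i)$. Let $\bar y$ be the point where the ray from $y$ through $y'$ leaves $D$, so that $y'=(1-\tau)y+\tau\bar y$ with $0<\tau\le1$. Put $\mu_i=t_i(1,(1-\tau)y_i+\tau\bar y)$. By Jensen's inequality,

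$$\sum_i\|\lambda_i-\mu_i\|=\tau\sum_it_i\|y_i-\bar y\|\le C\tau(1-\ell(y))^\alpha\le C\tau\|\bar y-y\|^\alpha\le C\|y'-y\|^\alpha .$$

For general non-zero $\lambda,\mu$, first multiply all $\lambda_i$ by a common factor so that the first coordinates of $\lambda$ and $\mu$ agree. This moves the parts by at most $C\|\lambda-\mu\|$ in total, and homogeneity finishes the argument. If $\lambda$ or $\mu$ vanishes, use (2.2). □

## 3 Relations between the solutions of $(RC_U)$ and $(P_0)$

### 3.1 Projection problems

All our lower bounds come from the problems

$$\min_x\ \langle\mu,x\rangle+\tfrac12\|x\|^2\quad\text{s.t.}\quad u-x\in-K, \tag{$M_\mu$}$$

with $\mu\in K^*$. Here $X$ is a ball so large that it is never active. These problems are as regular as possible: the Hessian is the identity and the constraint Jacobian is invertible. With $\mathbf P$ the projection onto $K^*$, the system $(KKT_{a,b})$ has the unique solution $\lambda=\mathbf P(\mu+b-a)$, $x=\lambda-\mu+a$. So $(M_\mu)$ is well-posed with $(\bar x,\bar\lambda)=(0,\mu)$, and the instance $u$ has a solution of norm at most $\|u\|$.

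**Example 3.1.** Let $K=\{x\in\mathbb R^3\mid x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\}$, a rotated second-order cone. Take $\mu=(1,0,0)$ and $U=\{0\}\times\{0\}\times[-\delta,\delta]$. The robust constraint is $2x_1x_2\ge(|x_3|+\delta)^2$. Hence $x_3=0$ at the optimum, and it remains to solve

$$\min\ x_1+\tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad x_1,x_2\ge0,\quad2x_1x_2\ge\delta^2 .$$

Up to constants, this is Example 4.54 of [3]. The optimality condition is $x_2^3=(1+x_1)\delta^2/2$, so

$$x_2\sim2^{-1/3}\delta^{2/3},\qquad c(U)\sim\tfrac32\,2^{-2/3}\delta^{4/3}.$$

Every instance has its solution within $\delta$ of the origin, whereas the robust solution is at a distance of order $\delta^{2/3}$.

### 3.2 Upper bounds

From now on, $\alpha$ and $\theta$ are linked by

$$\theta=\frac1{2-\alpha},\qquad\text{equivalently}\qquad1+\alpha\theta=2\theta .$$

The first result needs no well-posedness. It says that a robust solution solves a slightly tilted and shifted nominal problem exactly.

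**Theorem 3.1.** *Let $K$ have $(S_\alpha)$. For small $\delta$ and every solution $x$ of $(RC_U)$, there are $a$, $b$ and $\lambda'$ such that $(x,\lambda')$ solves $(KKT_{a,b})$ and $\|a\|+\|b\|\le C\delta^\theta$.*

*Proof.* Take the multipliers of Lemma 2.1, and put

$$\lambda:=\sum_i\lambda_i,\qquad s:=-g(x,0)\in K,\qquad V_x:=\{g(x,v)-g(x,0)\mid v\in U\}.$$

Then $|V_x|\le C\delta$, and robust feasibility means $s\in Z(V_x)$. Complementarity and Lemma 2.2 give

$$\langle\lambda,s\rangle=\sum_i\langle\lambda_i,g(x,v_i)-g(x,0)\rangle\le\varphi_{V_x}(\lambda). \tag{3.1}$$

Moreau's decomposition yields $s-\lambda=s'-\lambda'$ with $K\ni s'\perp\lambda'\in K^*$. Here $\|\lambda'\|=\operatorname{dist}(s-\lambda,K)\le\|\lambda\|\le C$. For $b:=s-s'=\lambda-\lambda'$ we obtain

$$\|b\|^2=\langle\lambda,s\rangle-\langle\lambda',s\rangle-\langle\lambda,s'\rangle\le\langle\lambda,s\rangle-\varphi_{V_x}(\lambda'). \tag{3.2}$$

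By (3.1) and (2.4), the right-hand side is at most $C\delta\|b\|^\alpha$. Hence $\|b\|\le C\delta^\theta$.

Finally, let $a:=\nabla_xf(x,0)+D_xg(x,0)^\top\lambda'-\nabla\mathcal L(x)$. Since the derivatives are Lipschitz continuous and $\sum_i\|\lambda_i\|\le C$,

$$\|a\|\le C(\delta+\|b\|). \tag{3.3}$$

We have $-\nabla\mathcal L(x)\in N_X(x)$ and $-g(x,0)-b=s'$, so $(x,\lambda')$ solves $(KKT_{a,b})$. □

For $\alpha=0$ this is a square-root estimate of Brøndsted–Rockafellar type [4]. The improvement comes from keeping the term $\varphi_{V_x}(\lambda')$ in (3.2), which records that $x$ is feasible for all scenarios at once.

For a well-posed problem, put $\bar f_u:=\nabla_uf(\bar x,0)$ and $B:=D_ug(\bar x,0)$, and define the *first-order costs*

$$c_1(U):=\max_{v\in U}\langle\bar f_u,v\rangle+\varphi_{BU}(\bar\lambda).$$

**Theorem 3.2.** *Let $(P_0)$ be well-posed and let $K$ have $(S_\alpha)$. Then, for all uncertainty sets $U$ with $\delta=|U|$ small and all solutions $x$ of $(RC_U)$,*

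$$\|x-\bar x\|\le C\delta^\theta\qquad\text{and}\qquad-C\delta^{1+\theta}\le c(U)-c_1(U)\le C\delta^{2\theta}.$$

*In particular, these bounds hold with $\theta=2/3$ for every symmetric cone.*

*Proof.* We keep the notation of the previous proof. By (2.1), Remark 2.1 and (3.3),

$$t:=\delta+\|x-\bar x\|+\|\lambda-\bar\lambda\|+\|\lambda'-\bar\lambda\|\le C(\delta+\|b\|)\le C\delta^\theta . \tag{3.4}$$

This proves the first claim. For $v\in U$, smoothness gives

$$|f(x,v)-f(x,0)-\langle\bar f_u,v\rangle|+\|g(x,v)-g(x,0)-Bv\|\le C\delta t. \tag{3.5}$$

Since $\bar x$ minimizes the nominal Lagrangian, $f(x,0)\ge f^*(0)+\langle\bar\lambda,s\rangle$. Therefore

$$c(U)\ge\max_{v\in U}\langle\bar f_u,v\rangle+\langle\bar\lambda,s\rangle-C\delta t. \tag{3.6}$$

By (2.3) and (3.5), $\langle\bar\lambda,s\rangle\ge\varphi_{V_x}(\bar\lambda)\ge\varphi_{BU}(\bar\lambda)-C\delta t$. Hence $c(U)\ge c_1(U)-C\delta t$, which gives the lower bound.

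For the upper bound we use $F^*(U)=\mathcal L(x)\le\mathcal L(\bar x)$ and $\langle\lambda,g(\bar x,0)\rangle\le0$. Expanding in $u$ gives

$$c(U)\le\max_{v\in U}\langle\bar f_u,v\rangle+\sum_i\langle\lambda_i,Bv_i\rangle+C\delta^2. \tag{3.7}$$

The sum is at most $\varphi_{BU}(\lambda)\le\varphi_{BU}(\bar\lambda)+C\delta t^\alpha$, and $\delta t^\alpha\le C\delta^{2\theta}$. □

**Remark 3.1.** In [18] the constraint is scalarized with an anchor $z\in\operatorname{int}K$, and the costs are bounded by the scalar multiplier, which is $\langle\bar\lambda,z\rangle$, times a sufficient robustness level. For the linearized constraint, the least sufficient level is $r_z:=\min\{r\ge0\mid rz\in Z(BU)\}$. Since $Z(BU)\subset K$,

$$\varphi_{BU}(\bar\lambda)=\inf_{z\in\operatorname{int}K}\ \langle\bar\lambda,z\rangle\,r_z .$$

So for $\alpha>0$, a bound of this form becomes exact to first order once the anchor is optimized. For a fixed shape $W$, the costs $c(\delta W)$ are then $o(\delta)$ precisely if $c_1(W)=0$, and in that case they are $O(\delta^{2\theta})$.

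### 3.3 Sharpness

Consider $(M_\mu)$ with $U=\delta V$, where $V$ is compact and convex, $0\in V$, and $\delta\in(0,1]$ is now a scale factor. The robust solution $x_\delta$ is the projection of $-\mu$ onto $\delta Z(V)$. In particular, $\|\mu+x_\delta\|\le\|\mu\|+|V|\,\|e\|$. Write

$$R(\delta):=c(\delta V)-c_1(\delta V)=\langle\mu,x_\delta\rangle+\tfrac12\|x_\delta\|^2-\delta\varphi_V(\mu)\ \ge\ \tfrac12\|x_\delta\|^2 .$$

We use two identities. First, $x_\delta$ minimizes $\langle\mu+x_\delta,\cdot\rangle$ on $\delta Z(V)$. So $\mu+x_\delta\in K^*$, and

$$R(\delta)+\tfrac12\|x_\delta\|^2=\delta\big(\varphi_V(\mu+x_\delta)-\varphi_V(\mu)\big). \tag{3.8}$$

Second, the substitution $x=\delta z$ gives

$$\frac{c(\delta V)}\delta=\min_{z\in Z(V)}\ \langle\mu,z\rangle+\frac\delta2\|z\|^2 .$$

The robust counterpart is thus a Tikhonov regularization of the search for the cheapest margin. The right-hand side is concave in $\delta$, has the supergradient $\|x_\delta\|^2/(2\delta^2)$, and tends to $\varphi_V(\mu)$ as $\delta\to0$. Consequently

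$$\frac{R(\delta)}\delta=\int_0^\delta\frac{\|x_\sigma\|^2}{2\sigma^2}\,d\sigma . \tag{3.9}$$

**Theorem 3.3.** *Let $0<\alpha\le1$. The cone $K$ has $(S_\alpha)$ if and only if there is a constant $C$ such that $\|x_\delta\|\le C\delta^\theta$ for all $\mu\in K^*\cap\mathbb B$, all compact convex $V$ with $0\in V\subset\mathbb B$, and all $\delta\in(0,1]$. In particular, such a bound holds with $\theta=1$ if and only if $K$ is polyhedral.*

*Proof.* Under $(S_\alpha)$, (3.8) and (2.4) give $\|x_\delta\|^2\le C\delta\|x_\delta\|^\alpha$, with $C$ depending only on $K$ and $\alpha$.

Conversely, assume the uniform bound. Since $\theta>1/2$, (3.9) gives $R(\delta)\le C\delta^{2\theta}$. As $x_\delta/\delta\in Z(V)$, every $\lambda\in K^*\cap\mathbb B$ satisfies

$$\varphi_V(\lambda)\le\frac{\langle\mu,x_\delta\rangle+\|\lambda-\mu\|\,\|x_\delta\|}{\delta}\le\varphi_V(\mu)+C\delta^{2\theta-1}+C\|\lambda-\mu\|\,\delta^{\theta-1}.$$

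The choice $\delta^\theta=\|\lambda-\mu\|/2$ yields (2.4), and Lemma 2.3 applies. The last statement follows from Proposition 2.1(i). □

The next lemma gives lower bounds for one fixed problem.

**Lemma 3.1.** *Fix $\mu$, $V$ and $\alpha\in(0,1)$. Suppose that for all small $\tau>0$ there is $\lambda_\tau\in K^*$ with*

$$\|\lambda_\tau-\mu\|\le C\tau\qquad\text{and}\qquad\varphi_V(\lambda_\tau)\ge\varphi_V(\mu)+\varepsilon\tau^\alpha .$$

*Then $\liminf_{\delta\to0}R(\delta)/\delta^{2\theta}>0$ and $\limsup_{\delta\to0}\|x_\delta\|/\delta^\theta>0$. If $K$ has $(S_\alpha)$, then $\|x_\delta\|$ and $R(\delta)$ have the exact orders $\delta^\theta$ and $\delta^{2\theta}$.*

*Proof.* We have $\langle\mu,x_\delta\rangle\ge\delta\varphi_V(\lambda_\tau)-C\tau\|x_\delta\|$. Therefore

$$R(\delta)\ge\varepsilon\delta\tau^\alpha-C\tau\|x_\delta\|+\tfrac12\|x_\delta\|^2\ge\varepsilon\delta\tau^\alpha-\tfrac12C^2\tau^2 .$$

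Taking $\tau$ to be a small multiple of $\delta^\theta$ proves the first claim. By (3.9), this excludes $\|x_\delta\|=o(\delta^\theta)$.

Under $(S_\alpha)$, (3.8) gives $R(\delta)\le C\delta\|x_\delta\|^\alpha$, and hence $\|x_\delta\|\ge\varepsilon\delta^\theta$ for all small $\delta$. The upper bounds are those of Theorem 3.2. □

**Theorem 3.4.** *In each of the following cases there are $\mu\in K^*$ and a line segment $V$ centered at $0$ with $c_1(V)=0$ and with the stated behavior.*

*(i) If $K$ is semialgebraic and not polyhedral, then $\|x_\delta\|$ is not $o(\delta^{2/3})$, and $c(\delta V)\ge\varepsilon\delta^{4/3}$ for small $\delta$.*

*(ii) If $K$ is symmetric and not polyhedral, or $K=K_p$ with $p\ge2$, then $\|x_\delta\|$ and $c(\delta V)$ have the exact orders $\delta^{2/3}$ and $\delta^{4/3}$.*

*(iii) If $K=K_p$ with $1<p<2$, the exact orders are $\delta^{p/(p+1)}$ and $\delta^{2p/(p+1)}$.*

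*Proof.* (i) The extreme points of $\Lambda$ form an infinite semialgebraic set. This set therefore contains a $C^2$ arc $\gamma$ with $\gamma'(0)\ne0$. Put $\mu=\gamma(0)$. As $\gamma'(0)\perp e$, the vector $\gamma'(0)$ is not parallel to $\mu$. So there is a unit vector $w\perp\mu$ with $\langle w,\gamma'(0)\rangle>0$.

Let $V=[-w,w]$. All parts of a splitting of $\mu$ are multiples of $\mu$, so $c_1(V)=\varphi_V(\mu)=0$. The points

$$\lambda_\tau:=\tfrac12\gamma(\sqrt\tau)+\tfrac12\gamma(-\sqrt\tau)$$

satisfy $\|\lambda_\tau-\mu\|\le C\tau$. By Lemma 2.2,

$$\varphi_V(\lambda_\tau)\ge\tfrac12\langle w,\gamma(\sqrt\tau)-\gamma(-\sqrt\tau)\rangle\ge\varepsilon\sqrt\tau .$$

Now apply Lemma 3.1 with $\alpha=1/2$.

(ii) Symmetric cones are semialgebraic, and the unit sphere of a $q$-norm contains smooth arcs of extreme points. So the construction in (i) applies, and Proposition 2.1 provides $(S_{1/2})$.

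(iii) Let $1/p+1/q=1$ and $\gamma(\sigma)=(1,(1-|\sigma|^q)^{1/q},\sigma,0,\dots,0)$. Take $\mu=\gamma(0)$, let $w$ be the third unit vector, and put $\lambda_\tau=\frac12\gamma(\tau^{1/q})+\frac12\gamma(-\tau^{1/q})$. As before, $\varphi_V(\mu)=0$ for $V=[-w,w]$, while $\|\lambda_\tau-\mu\|\le C\tau$ and $\varphi_V(\lambda_\tau)\ge\tau^{1/q}$. Lemma 3.1 and Proposition 2.1(iii) apply with $\alpha=1/q$, that is, with $\theta=p/(p+1)$. □

For some cones in common use, no uniform exponent above $1/2$ exists.

**Example 3.2.** The exponential cone $\operatorname{cl}\{(x,y,z)\mid y>0,\ z\ge y\exp(x/y)\}$ is linearly isomorphic to its dual, so we may test splittings in the cone itself. It contains $\gamma(0):=(-1,0,0)$, and $\gamma(y):=(-1,y,y\exp(-1/y))$ spans an extreme ray for each $y>0$.

For $\mu=\gamma(y)$ and $\lambda=\frac12\gamma(0)+\frac12\gamma(2y)$ we have $\|\lambda-\mu\|\le y\exp(-1/(2y))$. However, for small $y$, the part $\frac12\gamma(0)$ has distance at least $\varepsilon y$ from every multiple of $\mu$. So $(S_\alpha)$ fails for all $\alpha>0$, and by Theorem 3.3 no $\theta>1/2$ holds uniformly. This statement concerns the whole family $(M_\mu)$, and not one fixed problem.

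## 4 Linear rates and a benefit of ellipsoids

In this section $K$ is symmetric, $(P_0)$ is well-posed, and $U=\delta W$ for a fixed uncertainty set $W$. Let $x_\delta$ be any solution of $(RC_{\delta W})$. Put $\bar s:=-g(\bar x,0)$ and $\mathcal F:=K\cap\bar s^\perp$. The dual cone $\mathcal F^*$ is the tangent cone of $K$ at $\bar s$. Consider

$$\inf_z\ \langle\bar\lambda,z\rangle\quad\text{s.t.}\quad z-Bw\in\mathcal F^*\quad\forall w\in W. \tag{$T$}$$

This is a version, in the space of constraint values, of the tangential problem of [12].

Write $\varphi:=\varphi_{BW}$. The value of $(T)$ is $\varphi(\bar\lambda)$. It is not larger because $K\subset\mathcal F^*$. It is not smaller by Lemma 2.2, because all parts of a splitting of $\bar\lambda$ lie in $\mathcal F$.

That a linear rate forces solvability of the first-order problem is in line with [3, 12]. The main point of the next theorem is the converse, which needs no regularity assumption on the robust problem.

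**Theorem 4.1.** *Let $K$ be symmetric and let $(P_0)$ be well-posed. If $(T)$ attains its infimum, then*

$$\|x_\delta-\bar x\|=O(\delta)\qquad\text{and}\qquad c(\delta W)=\delta c_1(W)+O(\delta^2).$$

*Otherwise, $\|x_\delta-\bar x\|/\delta\to\infty$ as $\delta\to0$.*

*Proof.* We use the notation of Section 3.2 with $x=x_\delta$.

Suppose first that $\|x-\bar x\|=O(\delta)$ along a sequence $\delta\to0$. Along a subsequence, $(s-\bar s)/\delta$ converges to some $z$. For $w\in W$, the vectors $(-g(x,\delta w)-\bar s)/\delta$ lie in $\mathcal F^*$ and converge to $z-Bw$. So $z$ is feasible in $(T)$. By (3.6) and Theorem 3.2,

$$\langle\bar\lambda,s-\bar s\rangle=\langle\bar\lambda,s\rangle\le\delta\varphi(\bar\lambda)+C\delta^{4/3}.$$

Hence $z$ is optimal. This proves the second statement.

Now let $z$ be optimal in $(T)$. We estimate the two terms on the right of (3.2) separately.

*Step 1.* The slacks $s_i:=-g(x,v_i)$ satisfy $\|s_i-\bar s\|\le Ct$, and $s_i\circ\lambda_i=0$ by (J3). Since $L(\bar s)$ is invertible on the orthogonal complement of its kernel,

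$$\|\lambda_i-\Pi_{\bar s}\lambda_i\|\le C\|\bar s\circ\lambda_i\|\le Ct\|\lambda_i\| .$$

By (J4) we have $\Pi_{\bar s}\lambda_i\in\mathcal F$. The vector $\delta z-Bv_i$ lies in $\mathcal F^*$ and has norm at most $C\delta$. Thus $\langle\lambda_i,\delta z-Bv_i\rangle\ge-C\delta t\|\lambda_i\|$, and summation gives

$$\sum_i\langle\lambda_i,Bv_i\rangle\le\delta\langle\lambda,z\rangle+C\delta t\le\delta\varphi(\bar\lambda)+C\delta t. \tag{4.1}$$

By (3.1) and (3.5), the same upper bound holds for $\langle\lambda,s\rangle$.

*Step 2.* We show that $\varphi(\lambda')\ge\varphi(\bar\lambda)-Ct$. By (J4), the element $\nu:=\Pi_{\bar\lambda}\lambda'=\Pi_{\bar\lambda}(\lambda'-\bar\lambda)$ lies in $K$ and has norm at most $t$. The remainder $\lambda'-\bar\lambda-\nu$ lies in the range of $L(\bar\lambda)$, so it equals $\bar\lambda\circ y$ for some $y$ with $\|y\|\le Ct$. The operator

$$G:=Q(\mathbf 1+y/2)=I+L(y)+\tfrac14Q(y)$$

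maps $K$ into $K$, and $\|G-I\|\le Ct$. Moreover, $\tilde\lambda:=G\bar\lambda+\nu$ satisfies $\|\tilde\lambda-\lambda'\|\le Ct^2$.

Apply $G$ to an optimal splitting of $\bar\lambda$ and add the part $\nu$. This gives a splitting of $\tilde\lambda$ and shows $\varphi(\tilde\lambda)\ge\varphi(\bar\lambda)-Ct$. By $(S_{1/2})$ and (2.4), the remaining error of order $t^2$ changes $\varphi$ by at most $Ct$, as required.

*Step 3.* By (2.3), (3.5) and Step 2, $\varphi_{V_x}(\lambda')\ge\delta\varphi(\bar\lambda)-C\delta t$. Inserting this and Step 1 into (3.2), and using (3.4), we find

$$\|b\|^2\le C\delta t\le C\delta(\delta+\|b\|).$$

Therefore $\|b\|\le C\delta$ and $t\le C\delta$. The expansion of the costs follows from the bound $c(U)\ge c_1(U)-C\delta t$ in the proof of Theorem 3.2, together with (3.7) and (4.1). □

For a product cone, let $\bar\lambda_j$, $\bar s_j$, $\mathcal F_j$ and $B_j$ denote the blocks belonging to the $j$-th factor.

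**Corollary 4.1.** *For a well-posed problem, $\|x_\delta-\bar x\|=O(\delta)$ in each of the following cases.*

*(i) $K$ is symmetric and strict complementarity holds, i.e. $\bar\lambda$ lies in the relative interior of $\mathcal F$.*

*(ii) $K$ is a product of half-lines and second-order cones, $W=H\mathbb B$ is an ellipsoid, and $(B_jH)^\top\bar\lambda_j\ne0$ for each second-order block with $\bar\lambda_j\ne0$. The last condition holds whenever these matrices $B_jH$ are surjective.*

*Proof.* (i) The objective and the constraints of $(T)$ depend only on the projection of $z$ onto $\operatorname{span}\mathcal F$. On that subspace, $\bar\lambda$ is strictly positive on all non-zero elements of $\mathcal F^*$. So the level sets there are compact, and the infimum is attained.

(ii) Problem $(T)$ separates into blocks. If $\bar\lambda_j=0$, every feasible point of the block is optimal. If $\bar\lambda_j$ lies in the relative interior of $\mathcal F_j$, the argument from (i) applies.

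The only other case is a second-order block with $\bar s_j=0$ and with $\bar\lambda_j\ne0$ on the boundary. Choose orthonormal coordinates in which the cone is $\{(\xi,\eta,y)\mid\xi,\eta\ge0,\ 2\xi\eta\ge\|y\|^2\}$ and $\bar\lambda_j$ is a positive multiple of $(1,0,0)$. Put $A=B_jH$ and $w^*=A^\top\bar\lambda_j/\|A^\top\bar\lambda_j\|$. For $w\in\mathbb B$,

$$\langle\bar\lambda_j,A(w^*-w)\rangle=\|A^\top\bar\lambda_j\|\,(1-\langle w^*,w\rangle)\ge\tfrac12\|A^\top\bar\lambda_j\|\,\|w^*-w\|^2 .$$

So the coordinates of $A(w^*-w)$ satisfy $\xi\ge\varepsilon\|y\|^2$, with $\eta$ bounded. Hence $z_j=Aw^*+(0,\rho,0)$ is feasible for large $\rho$. Its value $\langle\bar\lambda_j,Aw^*\rangle$ is a lower bound for all feasible points, so it is optimal. □

Part (ii) adds to the benefits of ellipsoidal uncertainty found in [18]. Example 3.1 shows that its last condition cannot be omitted. For semidefinite constraints the benefit is lost, even for ellipsoids arbitrarily close to a ball.

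**Example 4.1.** Let $K$ be the cone of positive semidefinite $3\times3$ matrices with the Frobenius inner product, and consider $(M_\mu)$ for $\mu=\operatorname{diag}(1,1,0)$. For $0\le\eta\le1$, let $V$ be the full-dimensional ellipsoid with support function

$$h(\lambda)=\big(\|\lambda\|^2+\eta\,\lambda_{11}\lambda_{13}\big)^{1/2}.$$

If $\eta=0$, then $V$ is the unit ball, $Z(V)=I+K$, and $x_\delta=\delta I$.

Now let $\eta>0$. Each part $\mu_i$ of a splitting of $\mu$ has a vanishing third row, so $h(\mu_i)=\|\mu_i\|\le\operatorname{tr}\mu_i$. Therefore $\varphi_V(\mu)\le2$. For $j=0,1,2$, put $\psi_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3,\sqrt\tau)^\top$. Then

$$\lambda_\tau:=\tfrac23\sum_j\psi_j\psi_j^\top=\operatorname{diag}(1,1,2\tau).$$

Since $\sum_j\cos^3\frac{2\pi j}3=\frac34$, Lemma 2.2 gives

$$\varphi_V(\lambda_\tau)\ge\tfrac23\sum_j\Big((1+\tau)^2+\eta\sqrt\tau\cos^3\tfrac{2\pi j}3\Big)^{1/2}=2+\tfrac\eta4\sqrt\tau+O(\tau).$$

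By Lemma 3.1, the displacement $\|x_\delta\|$ has the exact order $\delta^{2/3}$ for every $\eta\in(0,1]$.

## 5 Summary

Robustification can move the solution of a well-posed conic problem by a larger order of magnitude than any of the perturbations it protects against. The worst-case exponent is governed by the way splittings in the dual cone respond to a change of their sum.

| Cone | Exponent of the displacement | Sharp in the sense of |
|---|---|---|
| polyhedral | $1$ | a fixed problem (a shifted bound) |
| symmetric, not polyhedral | $2/3$ | a fixed problem |
| $K_p$, $2\le p<\infty$ | $2/3$ | a fixed problem |
| $K_p$, $1<p<2$ | $p/(p+1)$ | a fixed problem |
| exponential | $1/2$ | the family $(M_\mu)$ |

In each case, the costs differ from $c_1(U)$ by at most a constant times $\delta$ raised to twice this exponent. For symmetric cones and a fixed shape of uncertainty, the linear rate fails exactly when the tangential problem has no solution, and this requires a failure of strict complementarity.

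We have not determined which rates between $\delta$ and $\delta^{2/3}$ occur for individual semidefinite problems, nor the worst rate of a single fixed problem over the exponential cone.
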